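# Optimal prediction with constrained tail risk on flat designs of proportional dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a regression forecast can be when the Conditional Value-at-Risk (CVaR) of its out-of-sample error is bounded. The model is linear, with iid errors of law $F$ and finite variance, and $p/n\to\delta\in(0,1)$. The design may be deterministic but must be *flat*: the fourth powers of the entries of $H-\delta\,\mathrm{Id}$, where $H$ is the hat matrix, sum to $o(n)$. Each response is forecast from the others, and error laws are averaged over rows.

Let $I(r)$ be the Fisher information of $F*N(0,r)$, and let $r_-\le r_+$ be the extreme roots of $rI(r)=\delta$. Suppose that $F$ has finite Fisher information and that the set where its density is positive is an interval. Then every limiting error law of every equivariant forecast has $F*N(0,r_-)$ as a convolution factor. An explicit iteration that does not use $F$ comes arbitrarily close to $F*N(0,r_+)$, which improves on least squares whenever $F$ is not normal. The roots coincide for log-concave and for self-decomposable errors. In those cases, with leverages bounded away from one, we obtain the exact limit of the best equivariant accuracy under a CVaR constraint.

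*JEL classification:* C13; C14; C53; C61

*Keywords:* Conditional value-at-risk; Constrained regression; Convolution theorem; Fixed design; High dimension

## 1. Introduction

An investor who acts on a regression forecast wants it to be accurate, and also wants its worst over-predictions to be small on average. Trindade et al. (2007) combined these aims by minimizing absolute or squared residuals under a bound on their CVaR. They viewed such bounds as a way to shape the error distribution, and used cross-validation to see whether the shape survives out of sample. Behind their proposal lies a question about all forecasting methods. Which out-of-sample error distributions can be produced, and which is the most accurate one that meets the bound?

When the number $p$ of coefficients is fixed, estimation error vanishes in the limit. Its best attainable form is described by the convolution theorem of Hájek (1970) and by adaptive estimation (Bickel, 1982). Recent work in this tradition selects efficient mixtures of CVaR levels for a fixed number of assets (Zhou and Yuan, 2026), and efficient rank scores when $p$ grows slowly (Tu et al., 2026). When $p$ is comparable to the sample size $n$, estimation error is of the same order as the noise and contributes to the tail being constrained.

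Exact results in this regime mostly rest on a probabilistic model for the design. For Gaussian covariates and known log-concave errors, Bean et al. (2013) derived the equation $rI(r)=\delta$ for the best convex M-estimator. Donoho and Montanari (2016) and El Karoui (2018) gave rigorous analyses of such estimators. Bayes-optimal errors are known for designs with independent entries (Barbier et al., 2019) and, under a high-temperature condition, for rotationally invariant designs (Li et al., 2024). For fixed designs, Lei et al. (2018) proved coordinatewise asymptotic normality of M-estimators, without identifying an optimal variance.

This paper shows that the equation of Bean et al. governs all equivariant forecasts on every design that satisfies one condition on its hat matrix. The lower bound is a convolution theorem, so it applies at once to all convex losses and all CVaR levels. It needs a regular error density, but no symmetry or log-concavity. A matching forecast exists whenever the equation has one root, as it does for Laplace errors and for Student errors with finite variance. To our knowledge, neither the bound nor its attainment was known for general deterministic designs of proportional dimension.

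The forecast uses the divergence-free iteration of Ma and Ping (2017) and Rangan et al. (2019), which goes back to Opper and Winther (2001). Its nonlinearity is fitted by score matching (Cox, 1985; Hyvärinen, 2005). Limit laws for such iterations have been proved for matrices randomized by signs or permutations (Dudeja et al., 2023; Wang et al., 2024), and studied for structured deterministic matrices by Gorini et al. (2026). Anderson and Farrell (2014) give related freeness results. We add two ingredients. One is a short proof of the limit law under flatness alone. The other is a second iteration, run on vector fields, that turns this limit law into a bound for every equivariant method.

Section 2 sets up the problem, and Section 3 states the two main theorems. Section 4 applies them to CVaR constraints. Section 5 gives examples and limitations. Proofs are in the appendices.

## 2. Out-of-sample errors: CVaR and Fisher information

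For an integrable loss $L$ and $\alpha\in(0,1)$, we use the formula of Rockafellar and Uryasev (2000),

$$\mathrm{CVaR}_\alpha(L)=\min_t\Big\{t+\frac{\mathbb E[L-t]^+}{1-\alpha}\Big\}=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u(L)\,du. \tag{1}$$

Consider a sequence of models

$$Y=X\beta+\varepsilon. \tag{2}$$

Here $X$ is a nonrandom $n\times p$ matrix with rows $x_i'$, any $n-1$ of which have rank $p$. The $\varepsilon_i$ are iid with a fixed law $F$, mean zero and variance $\sigma^2\in(0,\infty)$.

A *forecasting rule* gives, for each $i$, a measurable function $\hat Y_i$ of the other responses $Y_{-i}$. It may depend on all of $X$, and even on $F$. It is *equivariant* if

$$\hat Y_i(Y_{-i}+X_{-i}b)=\hat Y_i(Y_{-i})+x_i'b\qquad\text{for all }b\in\mathbb R^p. \tag{3}$$

This expresses the absence of prior knowledge about $\beta$. Least squares, quantile regression and the CVaR-constrained estimators of Trindade et al. all give equivariant rules, provided ties are broken equivariantly.

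The errors are $e_i=Y_i-\hat Y_i$. The *error law* $\mu_n$ is the law of $e_K$, where $K$ is uniform on $\{1,\dots,n\}$ and independent of the data.

Let $H=X(X'X)^{-1}X'$. We call the designs *flat* if, for some $\delta\in(0,1)$,

$$\frac1n\sum_{i,j}\big(H_{ij}-\delta\,1\{i=j\}\big)^4\to0. \tag{4}$$

This implies $p/n\to\delta$. It holds if the largest entry of $|H-\delta\,\mathrm{Id}|$ tends to zero, however slowly. Put $\kappa=\delta/(1-\delta)$.

Let $F_r=F*N(0,r)$. Write $I(r)$ for its Fisher information for location, and set $v(r)=1/I(r)-r$. The central equation is

$$rI(r)=\delta,\qquad\text{equivalently}\qquad r=\kappa v(r),\qquad r>0. \tag{5}$$

Let $r_+$ be its largest root, with $r_+=0$ if there is none. When $I(0)<\infty$, let $r_-$ be its smallest root.

Recall that $F$ is *self-decomposable* if, for each $c\in(0,1)$, $\varepsilon_1$ has the law of $c\varepsilon_1$ plus an independent variable. Student and normal inverse Gaussian laws are examples (Halgreen, 1979).

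**Proposition 1** (Roots).

(i) *The iteration $r\mapsto\kappa v(r)$, started at $\kappa\sigma^2$, decreases to $r_+$. Unless $F$ is normal, $r_+<\kappa\sigma^2$.*

(ii) *If $I(0)<\infty$, then $r_-$ exists, and the iteration started at $\kappa/I(0)$ increases to it.*

(iii) *If $F$ is log-concave or self-decomposable, then (5) has at most one root.*

## 3. Attainable error distributions

The lower bound uses the following assumption.

**(R)** $F$ has an absolutely continuous density $f$, the set $\{f>0\}$ is an interval, and $I(0)<\infty$.

**Theorem 2** (Convolution theorem). *Assume (4) and (R). For any sequence of equivariant rules, every probability law that is a weak limit point of $\mu_n$ has the form*

$$F*N(0,r_-)*\nu$$

*for some probability law $\nu$.*

We next construct a rule. Fix a dense sequence of distinct thresholds $c_1,c_2,\dots$ in $\mathbb R$. With $\Phi$ the standard normal cdf, let

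$$\mathcal G_J=\mathrm{span}\{1,\ w,\ \Phi(w-c_1),\dots,\Phi(w-c_J)\}.$$

The last $J$ functions are smoothed derivatives of the tail terms in (1). For a law $P$, let $\psi_P$ minimize $\int\psi^2dP$ over $\psi\in\mathcal G_J$, subject to $\int\psi'dP=1$. If the Gram matrix of the basis is singular under $P$, take $\psi_P(w)=w$.

Define

$$A=\frac{p\,\mathrm{Id}-nH}{n-p}. \tag{6}$$

From a response vector $y$, compute $W^0=(\mathrm{Id}+A)y$ and

$$W^{t+1}=W^0-A\big(W^t-\hat\psi_t(W^t)\big),\qquad t=0,\dots,T-1. \tag{7}$$

Here $\hat\psi_t$ is $\psi_P$ for the empirical law $P$ of $W^t$, applied coordinatewise.

Let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by its least squares prediction from the other rows. The forecast is

$$\hat Y_i=Y^{(i)}_i-W^T_i\big(Y^{(i)}\big). \tag{8}$$

It depends only on $Y_{-i}$, and it is equivariant because $(\mathrm{Id}+A)X=0$. For $T=0$ it is the least squares forecast.

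**Theorem 3** (Attainment). *Assume (4), and let $F$ be any law with mean zero and variance $\sigma^2\in(0,\infty)$. For fixed $T$ and $J$ there is $r_{T,J}\in(0,\kappa\sigma^2]$ such that the error law of (8) converges weakly to $F*N(0,r_{T,J})$. Moreover,*

$$r_{0,J}=\kappa\sigma^2,\qquad \lim_{T\to\infty}\lim_{J\to\infty}r_{T,J}=r_+ .$$

*The empirical law of $W^T(Y)$ also converges to $F*N(0,r_{T,J})$, in probability, in the quadratic Wasserstein distance.*

**Remark 4.** For every $T$ and $J$, the limiting error of (8) is at most that of least squares in convex order. If (R) holds and $r_-=r_+$, the two theorems determine the weak closure of the set of attainable limit laws. It consists of all laws $F*N(0,r_+)*\nu$. Indeed, the proof of Theorem 3 applies to any positive fraction of the rows, so any finitely supported $\nu$ can be added by shifting different groups of forecasts by different constants.

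## 4. CVaR-constrained prediction and least squares

Let $\rho(t)=|t|$ or $\rho(t)=t^2$, and fix $\alpha\in(0,1)$ and $\omega\in\mathbb R$. The out-of-sample version of the problem of Trindade et al. has value

$$V_n=\inf\big\{\mathbb E\rho(e_K):\ \mathrm{CVaR}_\alpha(-e_K)\le\omega\big\}, \tag{9}$$

where the infimum runs over all equivariant rules.

**Corollary 5** (Best accuracy under a tail constraint). *Assume (4), (R) and $\sup_n\max_iH_{ii}<1$. Suppose that (5) has a single root $r_*$, and let $W_*\sim F*N(0,r_*)$. Then*

$$V_n\to\min\big\{\mathbb E\rho(W_*+c):\ c\ge\mathrm{CVaR}_\alpha(-W_*)-\omega\big\}. \tag{10}$$

*For squared loss the limit is*

$$\sigma^2+r_*+\big([\mathrm{CVaR}_\alpha(-W_*)-\omega]^+\big)^2. \tag{11}$$

*It is approached by rule (8), with its second term clipped at a large level and a constant subtracted.*

Shifted least squares gives (11) with $\kappa\sigma^2$ in place of $r_*$, both in the sum and in $W_*$. That value is strictly larger unless $F$ is normal.

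Under these assumptions, the choice of $\alpha$, $\omega$ and $\rho$ affects the optimal forecast only through a constant. The constant can be estimated from the empirical law of $W^T(Y)$. No further shaping of residuals can improve on (10).

## 5. Examples: fixed and random designs

Let $n\equiv1\pmod 4$ be prime. Regress on an intercept and on the sines and cosines at frequencies $2\pi a/n$, where $a<n/2$ runs over the nonzero quadratic residues. By Gauss sums, $H_{ii}=(n+1)/(2n)$ and $H_{ij}=(1\pm\sqrt n)/(2n)$ for $i\ne j$. These nonrandom designs are flat.

Flatness also holds for a wide class of random designs. With iid rows, $\mu_n$ represents the error in forecasting a new observation.

**Proposition 6.** *Let the rows be iid and independent of the errors. Suppose that any $n-1$ of them have rank $p$ almost surely, and that $p/n\to\delta\in(0,1)$. Suppose also that, after a nonsingular linear change of covariates,*

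$$\big(x_1'B_nx_1-\mathrm{tr}\,B_n\big)/n\to0\quad\text{in probability} \tag{12}$$

*for all nonrandom $B_n$ of bounded operator norm. Then (4) holds in probability, and Theorems 2 and 3 hold for the unconditional error law.*

Condition (12) covers iid standardized entries and isotropic log-concave rows (Pajor and Pastur, 2009). It also covers all products of a fixed number of distinct factors, taken from a growing set of independent standardized factors with bounded fourth moments (Bryson et al., 2021).

**Remark 7.** Equal leverages alone are not enough. Suppose each coefficient is the mean of its own pair of observations, so that $H_{ii}=1/2$ and $\kappa=1$. Every equivariant error is then $\varepsilon_i-\varepsilon_{i'}$ plus an independent term. Its variance is at least $2\sigma^2$, so Theorem 3 fails for non-normal $F$. For Laplace errors, $\varepsilon_i-\varepsilon_{i'}$ has no normal factor, so Theorem 2 fails too.

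**Remark 8.** When $r_-<r_+$, the gap between the two theorems remains open. We do not treat dependent or heteroscedastic errors, or designs whose leverages stay unequal. In particular, the results make no claim about the fifteen-coefficient index example of Trindade et al.

## Appendix A. Iterations on a flat design

Constants $C$ do not depend on $n$. In matrix identities $\kappa$ stands for $p/(n-p)$, and in limit laws for its limit. The symmetric matrix $A$ has eigenvalues $-1$ and $\kappa$, so

$$A^2=\kappa\,\mathrm{Id}+(\kappa-1)A. \tag{A.1}$$

All random objects below are functions of $g=(g_1,\dots,g_n)$, where the $g_i$ are iid standard normal in $\mathbb R^m$. We write $d_2$ for the quadratic Wasserstein distance, $\circ$ for the entrywise product, and

$$\|P\|_4^4=\sum_{i,j}P_{ij}^4,\qquad \|x\|_*=\limsup_n\big(n^{-1}\mathbb E\|x\|^2\big)^{1/2}.$$

Note that $\|P\|_4^4\le\|P\|^2\|P\|_F^2$. We use the following terms for sequences indexed by $n$.

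- A matrix $P$ is *flat* if $\|P\|\le C$ and $\mathbb E\|P\|_4^4=o(n)$.
- A vector $d$ is *tame* if, for each $\gamma>0$, there are maps $\tilde d(g)$, with a Lipschitz constant independent of $n$, such that $\|d-\tilde d\|_*\le\gamma$.
- A *centered diagonal* is a matrix $\mathrm{diag}(d)$ with $d$ tame, $\max_i|d_i|\le C$ and $\|\mathbb Ed\|_*=0$.
- A *word* is a product $AD_1A\cdots D_kA$, with $k\ge0$ and centered diagonals $D_l$.

By (4), $A$ is flat. Flatness is preserved by sums and by multiplication by bounded diagonal matrices. The diagonal of a flat matrix has $\|\cdot\|_*$ equal to zero.

We use two standard facts about Lipschitz functions of $g$. The first is the Gaussian Poincaré inequality $\mathbb E|h-\mathbb Eh|^q\le C\,\mathbb E\|\nabla h\|^q$, for $q=2,4$. The second is the covariance identity

$$\mathrm{Cov}(h_1,h_2)=\int_0^1\mathbb E\big\langle\nabla h_1(g^u),\nabla h_2(g)\big\rangle\,du,\qquad g^u=ug+\sqrt{1-u^2}\,\tilde g, \tag{A.2}$$

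where $\tilde g$ is an independent copy of $g$. Their use for normal approximation follows Chatterjee (2009).

**Lemma A.1.** *Every word is flat.*

*Proof.* Replace each diagonal $d_l$ by a Lipschitz approximation, clipped to the bound on $d_l$ and then centered exactly. The word changes by a matrix $\Delta$ with $\|\Delta\|\le C$ and $\limsup n^{-1}\mathbb E\|\Delta\|_F^2\le C\gamma^2$, where $C$ does not depend on $\gamma$. We may therefore assume that each $d_l$ is Lipschitz and $\mathbb Ed_l=0$.

We use induction on $k$. The case $k=0$ is the flatness of $A$. For $k\ge1$, write the word as $P=L_lD_lR_l$. Each $L_l$ is a shorter word, hence flat. By the chain rule,

$$\|\nabla P_{ij}\|^2\le C\sum_l\big[(L_l\circ L_l)(R_l\circ R_l)\big]_{ij}.$$

The row and column sums of $R_l\circ R_l$ are bounded, and hence so is its operator norm. The Poincaré inequality with $q=4$ gives

$$\mathbb E\|P-\mathbb EP\|_4^4\le C\sum_l\mathbb E\|L_l\circ L_l\|_F^2=C\sum_l\mathbb E\|L_l\|_4^4=o(n).$$

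It remains to bound $\mathbb EP$. Put $B=(\mathbb EP)'A$. Since $P=AD_1R_1$ and $\mathbb Ed_1=0$,

$$\|\mathbb EP\|_F^2=\sum_i\mathbb E\big[d_{1i}(R_1B)_{ii}\big]\le C\sqrt n\,\Big(\sum_i\mathrm{Var}\,(R_1B)_{ii}\Big)^{1/2}.$$

For $l\ge2$ write $R_1=\tilde L_lD_lR_l$, where $\tilde L_l$ is a shorter word. The Poincaré and Cauchy–Schwarz inequalities bound the sum of variances by

$$C\sum_{l\ge2}\mathbb E\sum_{i,j}(\tilde L_l)_{ij}^2(R_lB)_{ji}^2\le C\sqrt n\sum_{l\ge2}\mathbb E\|\tilde L_l\|_4^2=o(n).$$

Thus $\|\mathbb EP\|_4^4\le C\|\mathbb EP\|_F^2=o(n)$. ∎

A *scheme of depth $T$* is a recursion

$$\zeta^{t+1}=A\,h_t(g,\zeta^t),\qquad t=0,\dots,T-1.$$

Here $\zeta^t$ is an $n\times k_t$ array, $k_0=0$, and $h_t:\mathbb R^m\times\mathbb R^{k_t}\to\mathbb R^{k_{t+1}}$ acts row by row. Each $h_t$ is $C^2$ with bounded first and second derivatives. For independent $G\sim N(0,\mathrm{Id}_m)$ and $Z^t\sim N(0,\Sigma_t)$, we require

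$$\mathbb E\,h_t(G,Z^t)=0,\qquad \mathbb E\,\partial_zh_t(G,Z^t)=0, \tag{A.3}$$

and define $\Sigma_{t+1}$ as $\kappa$ times the covariance matrix of $h_t(G,Z^t)$.

Put $V_i=(g_i,\zeta_i^1,\dots,\zeta_i^T)$. The array of all $V_i$ is Lipschitz in $g$, uniformly in $n$. Let $\mathcal D$ be the algebra generated by the matrices $\mathrm{diag}(a(V_i))$ with $a$ bounded and Lipschitz, and $\mathrm{diag}(a(g_i))$ with $a$ bounded and measurable.

**Lemma A.2.** *Every scheme has the following properties.*

(i) *There is a centered normal vector $V=(G,Z^1,\dots,Z^T)$, with $G$ independent of $(Z^1,\dots,Z^T)$ and $Z^t\sim N(0,\Sigma_t)$, such that $n^{-1}\sum_id_2^2(V_i,V)\to0$.*

(ii) *If $w,\tilde w$ are words with diagonals in $\mathcal D$, and $M\in\mathcal D$, then $wM\tilde w-c\,\mathrm{Id}$ is flat for some constant $c$.*

*Proof.* We first show that (i) implies (ii). Approximate the measurable functions of $g_i$ in $L^2$ by Lipschitz ones. Then (i) shows that each $M\in\mathcal D$ is a constant multiple of $\mathrm{Id}$ plus a centered diagonal. The centered part of $M$ contributes a word, so it suffices to treat $w\tilde w$.

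Write $w=LA$ and $\tilde w=AR$. By (A.1),

$$w\tilde w=(\kappa-1)LAR+\kappa LR,$$

and $LAR$ is a word. If $L=R=\mathrm{Id}$, the last term is scalar. If exactly one of them is $\mathrm{Id}$, the last term is flat. Otherwise $LR=w_1(D_1D_2)w_2$, with shorter words and $D_1D_2\in\mathcal D$. Induction on the lengths proves (ii).

We prove (i) by induction on the depth, for all $m$ and all widths $k_t$ at once. Depth zero is trivial. Take a scheme of depth $T+1$. The induction hypothesis and (A.3) give

$$n^{-1}\sum_i|\mathbb EV_i|^2\to0. \tag{A.4}$$

Fix $u\in[0,1]$. Running the first $T$ layers on both $g$ and $g^u$ is a scheme of depth $T$ with input $(g,\tilde g)$. Properties (i) and (ii) hold for it.

By the chain rule, the Jacobian of a column of $\zeta^t$, $t\le T+1$, with respect to a column of $g$ is a finite sum of matrices $wD$. Here $D\in\mathcal D$ holds a derivative $\partial_gh_l$. The diagonals in $w$ hold derivatives $\partial_zh_l$, and they are centered by (A.3). Consider

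$$\Gamma^u_{ab,i}=\big\langle\nabla V_{ia}(g^u),\nabla V_{ib}(g)\big\rangle .$$

If $a$ and $b$ both index $\zeta$-coordinates, this is the $i$th diagonal entry of a sum of matrices $wM\tilde w$. If exactly one of them does, it is a diagonal entry of a flat matrix. If neither does, it equals $1\{a=b\}$. In every case there is a constant $c_{ab}(u)$, equal to zero in the second case, with

$$n^{-1}\sum_i\mathbb E\big|\Gamma^u_{ab,i}-c_{ab}(u)\big|\to0 .$$

These quantities are bounded uniformly in $u$. Put $\Sigma=\int_0^1c(u)\,du$. By (A.2), $\Sigma$ is the limit of $n^{-1}\sum_i\mathrm{Cov}(V_i)$.

Let $\Lambda_i$ be the characteristic function of $V_i$. Apply (A.2) to $V_{ia}$ and $\exp(\mathrm i\theta'V_i)$, and use (A.4). This gives

$$|\nabla\Lambda_i(\theta)+\Sigma\theta\,\Lambda_i(\theta)|\le(1+|\theta|)\,\eta_i,\qquad n^{-1}\sum_i\eta_i\to0 .$$

Integration along rays yields $|\Lambda_i(\theta)-e^{-\theta'\Sigma\theta/2}|\le C_\theta\eta_i$. The centered $V_i$ have uniformly bounded fourth moments. Together with (A.4), this proves the convergence in (i), with $V\sim N(0,\Sigma)$ and $G$ independent of the other coordinates.

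Finally, write $\xi=h_T(g,\zeta^T)$ and $\zeta=A\xi$. By (A.1),

$$\zeta'\zeta=\kappa\,\xi'\xi+(\kappa-1)\,\xi'\zeta .$$

The limit of $n^{-1}\mathbb E\,\xi'\zeta$ is the covariance of $h_T(G,Z^T)$ with $Z^{T+1}$. It vanishes by Stein's lemma and (A.3). Hence $Z^{T+1}$ has covariance $\Sigma_{T+1}$. ∎

We record two consequences. First, the empirical law of the $V_i$ converges in $d_2$, in probability, to the law of $V$. This follows from the Poincaré inequality, applied to averages of Lipschitz functions and to $(n^{-1}\sum_i|V_i|^2)^{1/2}$.

Second, each $g_i$ has exactly the law of $G$. Therefore

$$n^{-1}\sum_i\mathbb E\,a(g_i)b(V_i)\to\mathbb E\,a(G)b(V) \tag{A.5}$$

whenever $a$ is integrable and $b$ is bounded and continuous, or $a$ is square integrable and $b$ is Lipschitz.

## Appendix B. Proof of Theorem 2

We construct variables that are orthogonal to every function of the least squares residuals. As in the weighted information inequalities of Bobrovsky et al. (1987), they are divergences of vector fields.

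Let $\Omega=\{f>0\}$ and $s=-f'/f$ on $\Omega$. By (R), $S=\Phi^{-1}\circ F$ is a $C^1$ diffeomorphism from $\Omega$ onto $\mathbb R$. Put $g_i=S(\varepsilon_i)$. Let $\mathcal C$ consist of the functions $\chi(x,z)=\tilde\chi(S(x),z)$ with $\tilde\chi\in C_c^\infty(\mathbb R^2)$, extended by zero for $x\notin\Omega$.

**Step 1: a two-dimensional operator.** Fix $r>0$. Let $\varepsilon_0\sim F$ and $Z\sim N(0,r)$ be independent, with joint density $\pi$, and put $W=\varepsilon_0+Z$. For $\chi\in\mathcal C$ define

$$\mathcal T\chi=-\frac{(\partial_x-\partial_z)(\pi\chi)}{\pi}=\Big(s(x)-\frac zr\Big)\chi-\partial_x\chi+\partial_z\chi .$$

Integration by parts gives $\mathbb E\,\mathcal T\chi=0$ and $\mathbb E[Z\,\mathcal T\chi]=-\mathbb E\chi$.

**Lemma B.1.** *If $a\in L^2(\pi)$ is orthogonal to $\mathcal T\chi$ for all $\chi\in\mathcal C$, then $a$ is almost surely a function of $W$.*

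*Proof.* On $\Omega\times\mathbb R$, the density $\pi$ is positive, continuous and locally in the Sobolev space $H^1$. For $\tau\in C_c^\infty(\Omega\times\mathbb R)$, mollify $\tau/\pi$ in the coordinates $(S(x),z)$. This gives elements of $\mathcal C$ with a common compact support that converge to $\tau/\pi$ uniformly and in $H^1$. Hence $\iint a\,(\partial_x-\partial_z)\tau\,dx\,dz=0$. So $(\partial_x-\partial_z)a=0$ as a distribution on the convex set $\Omega\times\mathbb R$, which proves the claim. ∎

**Step 2: certificates.** For a matrix $U(\varepsilon)$ with bounded Lipschitz entries, define

$$(\mathrm{Div}\,U)_k=\sum_j\big\{s(\varepsilon_j)U_{jk}-\partial U_{jk}/\partial\varepsilon_j\big\}.$$

Let $f_n$ be the joint density of the errors. Then $-f_n(\mathrm{Div}\,U)_k$ is the ordinary divergence of $f_n$ times the $k$th column of $U$, which is a field in $W^{1,1}(\mathbb R^n)$.

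Suppose that column lies in the column space of $X$. Then only derivatives along this space occur, and they integrate to zero on almost every translate of it. Thus, for bounded measurable $b$,

$$\mathbb E\big[b((\mathrm{Id}-H)\varepsilon)\,(\mathrm{Div}\,U)_k\big]=0. \tag{B.1}$$

Call $r>0$ *certified* if the following objects exist for each $\gamma>0$. The first is a scheme with $m=1$, scalar layers and $C_c^\infty$ functions, whose last layer $\zeta$ has limiting variance $r$. The second is a matrix $U(\varepsilon)$ such that:

(a) its entries are bounded and Lipschitz, and its columns lie in the column space of $X$;

(b) $U-\mathrm{Id}$ is a finite linear combination, with convergent coefficients, of matrices $Dw$, where $D\in\mathcal D$ and $w$ is a word with diagonals in $\mathcal D$;

(c) $\|\mathrm{Div}\,U-s(\varepsilon)+\zeta/r\|_*\le\gamma$.

For $\chi\in\mathcal C$, put $D_\chi=\mathrm{diag}(\chi(\varepsilon_i,\zeta_i))$. We claim that (a)–(c) imply

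$$\big\|\mathrm{Div}(UD_\chi)-\mathcal T\chi(\varepsilon,\zeta)\big\|_*\le C_\chi\gamma, \tag{B.2}$$

where $C_\chi$ depends only on $\chi$ and $r$.

Let $\nabla\zeta$ be the Jacobian with respect to $\varepsilon$. The $k$th coordinate of the difference in (B.2) is

$$\chi\cdot\big((\mathrm{Div}\,U)_k-s(\varepsilon_k)+\zeta_k/r\big)-\partial_x\chi\cdot(U_{kk}-1)-\partial_z\chi\cdot\big((\nabla\zeta\,U)_{kk}+1\big).$$

The first term is controlled by (c). The second is negligible, since $U-\mathrm{Id}$ is flat.

For the third, $\nabla\zeta$ is a sum of matrices $wD$ with $D\in\mathcal D$, because $S'$ is bounded on the supports involved. By (b) and Lemma A.2(ii), $\nabla\zeta\,U-c\,\mathrm{Id}$ is flat for some $c$. Integration by parts gives

$$n^{-1}\mathbb E\langle\zeta,\mathrm{Div}\,U\rangle=n^{-1}\mathbb E\,\mathrm{tr}(\nabla\zeta\,U)\to c .$$

On the other hand, $n^{-1}\mathbb E\langle\zeta,s(\varepsilon)-\zeta/r\rangle\to-1$ by Lemma A.2(i) and (A.5). So (c) gives $|c+1|\le\gamma\sqrt r$, and (B.2) follows.

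**Step 3: $r_-$ is a limit of certified numbers.** Start with

$$U_0=\mathrm{Id}-A/\kappa=(n/p)H,\qquad \mathrm{Div}\,U_0=s(\varepsilon)-As(\varepsilon)/\kappa .$$

Approximate $s/I(0)$ in $L^2$ by a $C_c^\infty$ function $q$ of $g_i$, with mean zero and variance exactly $1/I(0)$. Taking $\zeta=Aq(g)$ and $U=U_0$ shows that $\kappa/I(0)$ is certified.

Now let $r$ be certified, and let $s_r$ be the score of $F_r$, with the same sign convention as $s$. We use the standard identities

$$s_r(W)=\mathbb E[s(\varepsilon_0)\mid W]=\mathbb E[Z\mid W]/r .$$

We have $rI(r)<1$, as shown in Appendix D. Define

$$k_*=\frac{s_r(W)-I(r)Z}{1-rI(r)} .$$

Direct calculation gives

$$\mathbb E[s(\varepsilon_0)-k_*\mid W]=0,\qquad \mathbb E[Z(s(\varepsilon_0)-k_*)]=0,\qquad \mathbb Ek_*^2=1/v(r).$$

By Lemma B.1, $s-k_*$ is an $L^2$ limit of functions $\mathcal T\chi$. Along such a sequence $\mathbb E\chi=-\mathbb E[Z\,\mathcal T\chi]\to0$. Subtracting a vanishing multiple of a fixed element of $\mathcal C$ makes $\mathbb E\chi=0$ exactly.

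Fix such a $\chi$, and put

$$k=s-\mathcal T\chi,\qquad \tilde v=1/\mathbb Ek^2,\qquad \tilde r=\kappa\tilde v .$$

Then $\mathbb Ek=\mathbb E[Zk]=0$, and $\tilde r$ can be made arbitrarily close to $\kappa v(r)$. We show that $\tilde r$ is certified.

Take $\zeta$ and $U$ for $r$, with tolerance $\gamma$. Choose $q\in\mathcal C$ within $\gamma$ of $\tilde vk$ in $L^2(\pi)$, with

$$\mathbb Eq=\mathbb E[Zq]=0,\qquad \mathbb Eq^2=\tilde v .$$

This is possible by density, a small correction for the two linear conditions, and rescaling. By Stein's lemma, $q$ satisfies (A.3). Define

$$\tilde\zeta=Aq(\varepsilon,\zeta),\qquad \tilde U=U_0+\kappa^{-1}UD_\chi A .$$

The new layer has limiting variance $\tilde r$. Property (a) is inherited. Property (b) holds because $D_\chi$ is centered. Finally,

$$\mathrm{Div}\,\tilde U=s(\varepsilon)-\kappa^{-1}A\big\{s(\varepsilon)-\mathrm{Div}(UD_\chi)\big\}.$$

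By (B.2) and (A.5), the vector in braces is within $C\gamma$ of $q(\varepsilon,\zeta)/\tilde v$ in $\|\cdot\|_*$. Here $C$ does not depend on $\gamma$. This proves (c) for $\tilde r$.

Since $v$ is continuous, the positive part of the closure of the certified set is invariant under $r\mapsto\kappa v(r)$. By Proposition 1(ii), it contains $r_-$.

**Step 4: the convolution.** Suppose $\mu_n$ converges weakly to $\mu$ along a subsequence. For each $i$, the variable $e_i-\varepsilon_i$ is independent of $\varepsilon_i$. Pass to a further subsequence along which $e_K-\varepsilon_K$ converges in law, with limiting characteristic function $\Lambda$. Then $\mu$ is the convolution of $F$ with this limit law.

Fix a certified $r$. By (3), each $e_k$ is a function of $(\mathrm{Id}-H)\varepsilon$. So (B.1) and (B.2) give, for bounded continuous $b$ and all $\chi\in\mathcal C$,

$$\limsup_n\big|\mathbb E\,b(e_K)\,\mathcal T\chi(\varepsilon_K,\zeta_K)\big|\le C_\chi\gamma\|b\|_\infty . \tag{B.3}$$

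Take a weak limit point of $(\varepsilon_K,\zeta_K,e_K)$, and then a limit point of these laws as $\gamma\to0$. We obtain a triple $(\varepsilon_0,Z,e)$ with three properties:

- $(\varepsilon_0,Z)$ has density $\pi$;
- $e-\varepsilon_0$ is independent of $\varepsilon_0$ and has characteristic function $\Lambda$;
- $\mathbb E[b(e)\,\mathcal T\chi(\varepsilon_0,Z)]=0$ for all such $b$ and $\chi$.

To justify the last limit, note that $\mathcal T\chi-s\chi$ is bounded and continuous. The first marginal is always $F$, so $s$ can be approximated in $L^1(F)$ by bounded continuous functions.

By Lemma B.1, $\mathbb E[\exp(\mathrm i\theta e)\mid\varepsilon_0,Z]=a_\theta(W)$ for a bounded function $a_\theta$. Conditioning on $\varepsilon_0$ gives

$$\mathbb E\,a_\theta(x+Z)=\exp(\mathrm i\theta x)\Lambda(\theta)\qquad\text{for almost every }x\in\Omega .$$

The function $w\mapsto\exp(\mathrm i\theta w+r\theta^2/2)\Lambda(\theta)$ satisfies the same equation. The normal location family is complete on any interval of means, so this function equals $a_\theta$ almost everywhere. Consequently

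$$\Lambda(\theta)\exp(r\theta^2/2)=\mathbb E\exp\{\mathrm i\theta(e-W)\}$$

is a characteristic function. Let $r\to r_-$ through certified values. By Lévy's continuity theorem, $\Lambda(\theta)\exp(r_-\theta^2/2)$ is the characteristic function of a law $\nu$. Hence $\mu=F*N(0,r_-)*\nu$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: the limiting recursion.** For $r>0$, the law $F_r$ has a positive density, so the Gram matrix of the basis of $\mathcal G_J$ is nonsingular. Put $m_J(r)=\int\psi_{F_r}^2dF_r$. This is continuous in $r$. The choice $\psi(w)=w$ shows that $m_J(r)\le\sigma^2+r$.

Since $\int\psi'dF_r=\int\psi s_r\,dF_r$, the number $1/m_J(r)$ is the squared norm of the projection of $s_r$ on $\mathcal G_J$. The union of the $\mathcal G_J$ is dense in $L^2(F_r)$. Indeed, if $a$ is orthogonal to it, the signed measure $a\,dF_r$ has zero convolution with the normal density, and so vanishes. Hence $m_J(r)\downarrow1/I(r)$. The convergence is locally uniform by Dini's theorem.

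Set

$$r_0=\kappa\sigma^2,\qquad r_{t+1}=\kappa\big(m_J(r_t)-r_t\big),\qquad r_{T,J}=r_T .$$

These numbers lie in $(0,\kappa\sigma^2]$. Proposition 1(i) gives the iterated limit in the theorem.

**Step 2: the run on $Y$.** Put $\psi_t=\psi_{F_{r_t}}$ and $\varphi_t(w)=w-\psi_t(w)$. Let $\bar W^t$ be the iterates (7) with $\psi_t$ in place of $\hat\psi_t$. Then $\bar W^t=\varepsilon+\zeta^{t+1}$, where

$$\zeta^1=A\varepsilon,\qquad \zeta^{t+2}=A\big\{\varepsilon-\varphi_t(\varepsilon+\zeta^{t+1})\big\}.$$

The function in braces is $\psi_t(x+z)-z$. Under $F\otimes N(0,r_t)$ it has mean zero, since optimizing the constant term centers $\psi_t$. Its $z$-derivative has mean zero by the constraint. By Stein's lemma its variance is $m_J(r_t)-r_t$.

Write $\varepsilon_i=Q(g_i)$ with $Q=F^{-1}\circ\Phi$. The recursion would be a scheme if $Q$ were smooth with bounded derivatives. Replace $Q$ by a $C_c^\infty$ function within $\gamma$ of it in $L^2$, and subtract from each layer an affine function of $z$ that restores (A.3). As $\gamma\to0$, these corrections vanish and the variances tend to $r_t$. Since $\varphi_t$ is Lipschitz, the modified layers converge to the original ones in $\|\cdot\|_*$.

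Lemma A.2 therefore gives three facts. The vector $\bar W^t$ is tame. The average of $d_2^2(\bar W_i^t,F_{r_t})$ over $i$ tends to zero. The empirical law of $\bar W^t$ converges to $F_{r_t}$ in $d_2$, in probability. In particular, $\mathrm{diag}(\varphi_t'(\bar W^t))$ is a centered diagonal.

Near a nonsingular Gram matrix, the coefficient vector $\hat\theta_t$ of $\hat\psi_t$ is a smooth function of empirical moments. By induction on $t$, it converges in probability to the coefficient vector of $\psi_t$, and $\|W^t-\bar W^t\|=o_P(\sqrt n)$. This proves the last assertion of the theorem.

Put $\hat D_t=\mathrm{diag}(1-\hat\psi_t'(W^t))$. Define $P_{T-1}=A$ and $P_{t-1}=P_t\hat D_tA$ for $t=T-1,\dots,0$. With probability tending to one, each $P_t$ has bounded norm. It is also within $o_P(\sqrt n)$ of a word in Frobenius norm. Lemma A.1 gives

$$\|P_t\|_4^4=o_P(n). \tag{C.1}$$

**Step 3: leaving out one response.** Let $u_i$ be the $i$th unit vector. Then $Y^{(i)}=Y+a_iu_i$, where

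$$a_i=-\frac{((\mathrm{Id}-H)\varepsilon)_i}{1-H_{ii}},\qquad \mathbb Ea_i^2=\frac{\sigma^2}{1-H_{ii}} .$$

By (4), the sequence $a_K$ is tight. Fix $M$ and consider indices with $|a_i|\le M$. Let $\Delta^t$ and $\Delta\theta_t$ be the changes in $W^t$ and $\hat\theta_t$ when $Y$ is replaced by $Y^{(i)}$.

On an event of probability tending to one, $\|W^t\|\le C\sqrt n$ and the Gram matrices are uniformly nonsingular. On this event, a change of bounded norm in $W^t$ moves the empirical moments by at most $Cn^{-1/2}$. Induction gives

$$\|\Delta^t\|\le C,\qquad |\Delta\theta_t|\le Cn^{-1/2},$$

uniformly over the indices considered.

Let $B_t$ be the $n\times(J+2)$ matrix of basis functions evaluated at $W^t$, so that $\|B_t\|_F\le C\sqrt n$. Taylor's formula gives

$$\Delta^0=a_i(\mathrm{Id}+A)u_i,\qquad \Delta^{t+1}=\Delta^0-A\big(\hat D_t\Delta^t-B_t\Delta\theta_t+R^t\big),$$

where

$$\|R^t\|_1\le C\|\Delta^t\|^2+C\sqrt n\,|\Delta\theta_t|\,\|\Delta^t\|\le C .$$

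Unrolling the recursion,

$$\Delta^T=\Delta^0+\sum_{t=0}^{T-1}(-1)^{T-t}P_t\big(\hat D_t\Delta^0-B_t\Delta\theta_t+R^t\big).$$

Since $P_t\hat D_t\Delta^0=a_i(P_t\hat D_t+P_{t-1})u_i$, we obtain

$$|\Delta^T_i-a_i|\le C\sum_{t=-1}^{T-1}\max_j|(P_t)_{ij}|+\frac C{\sqrt n}\sum_{t=0}^{T-1}\|u_i'P_tB_t\| .$$

The matrices on the right do not depend on $i$. By (C.1) and the bound on $\|B_t\|_F$, the average of the right side over $i$ tends to zero in probability.

The error of (8) is $e_i=W_i^T(Y)+\Delta_i^T-a_i$. Letting $M\to\infty$ shows that $e_K-W_K^T(Y)\to0$ in probability. Hence $\mu_n$ converges weakly to $F_{r_T}$. ∎

## Appendix D. Remaining proofs

**Proof of Proposition 1.** Let $W=\varepsilon_0+Z$ with $Z\sim N(0,r)$ independent of $\varepsilon_0$. We use the following Gaussian channel identities for $r>0$ (see Guo et al., 2011):

$$r^2s_r'(W)=r-\mathrm{Var}(\varepsilon_0\mid W),\qquad I(r)=\mathbb E\,s_r'(W),\qquad I'(r)=-\mathbb E\,s_r'(W)^2 .$$

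The conditional variance is positive. Hence $rs_r'<1$, and $v$ is positive and continuous on $(0,\infty)$.

The inequality $1/I(r+t)\ge1/I(r)+t$ of Stam (1959) shows that $v$ is nondecreasing on $[0,\infty)$. The Cramér–Rao inequality gives $v(r)\le\sigma^2$. Equality holds only if $F_r$, and hence $F$, is normal. Parts (i) and (ii) follow by monotone iteration.

For (iii), we show that $rI(r)$ is strictly increasing. If $F$ is log-concave, then so is $F_r$, and $s_r'\ge0$. Thus

$$\frac d{dr}\{rI(r)\}=\mathbb E\big[s_r'(W)(1-rs_r'(W))\big]>0 .$$

Now let $F$ be self-decomposable. The number $rI(r)$ is the Fisher information of $N_r=\varepsilon_0/\sqrt r+Z_0$, with $Z_0$ standard normal. For $r_1<r_2$, the variable $N_{r_1}$ has the law of $N_{r_2}+\eta$, with $\eta$ independent and nondegenerate.

The score of this sum is the conditional mean of the score of $N_{r_2}$, so the information cannot increase. Equality would make the latter score a function of the sum, and hence periodic. A positive probability density on $\mathbb R$ cannot have a periodic score. ∎

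**Proof of Corollary 5.** For the upper bound, let $e^0$, $e$ and $e^M$ be the errors at row $K$ of least squares, of (8), and of (8) with its second term clipped to $[-M,M]$. Then

$$|e^M-e^0|\le M,\qquad |e^M-e|=[\,|e-e^0|-M\,]^+ .$$

Each least squares error is a linear form in $\varepsilon$ with uniformly bounded coefficient norm. Splitting $\varepsilon_j$ into a centered bounded part and a part of small variance shows that $(e^0)^2$ is uniformly integrable. So is $(e^M)^2$.

Both $e^0$ and $e$ have weak limits with finite variance. Passing to joint limit points gives

$$\lim_{M\to\infty}\limsup_n d_2\big(e^M,F_{r_{T,J}}\big)=0 .$$

The loss and CVaR are continuous in $d_2$. Take $T$, $J$ and $M$ large, and subtract from the for ecast a constant slightly above the minimizer in (10). The resulting rule is eventually feasible, and its loss is arbitrarily close to (10).

For the lower bound, take feasible rules whose losses approach $\liminf V_n$. Their error laws are tight. By Theorem 2, a subsequence converges to the law of $W_*+\eta$, with $\eta$ independent of $W_*$. Fatou's lemma, applied to the loss and to the quantile integral in (1), gives

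$$\mathbb E\rho(W_*+\eta)\le\liminf V_n,\qquad \mathrm{CVaR}_\alpha(-W_*-\eta)\le\omega .$$

In particular, $\eta$ is integrable. By Jensen's inequality and (1), replacing $\eta$ by $c=\mathbb E\eta$ increases neither left side. This proves (10), and (11) follows by minimizing over $c$. ∎

**Proof of Proposition 6.** Under (12), the spectral law of $X'X/n$ converges to the Marchenko–Pastur law (Yaskov, 2016). Its support is bounded away from zero because $\delta<1$. For $\lambda>0$, put $H_\lambda=X(X'X+n\lambda\,\mathrm{Id})^{-1}X'$. Then

$$n^{-1}\|H-H_\lambda\|_F^2\le C\lambda^2+o_P(1).$$

Let $R=(X_{-1}'X_{-1}+n\lambda\,\mathrm{Id})^{-1}$, so that $(H_\lambda)_{1j}=x_1'Rx_j/(1+x_1'Rx_1)$. Condition (12) holds uniformly over matrices of bounded norm, so it applies to such matrices when they are independent of $x_1$. As $\mathrm{tr}\,R$ converges, $(H_\lambda)_{11}$ converges in probability to a constant $c_\lambda$. Taking traces gives $|c_\lambda-\delta|\le C\lambda$.

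Next apply (12) to $n\sum_{j\ge2}\pm Rx_jx_j'R$, with independent random signs. This matrix has norm at most $1/\lambda$. Therefore

$$\sum_{j\ge2}\pm\big\{(x_1'Rx_j)^2-\|Rx_j\|^2\big\}\to0\quad\text{in probability}.$$

A randomly signed sum is at least its largest term in absolute value with probability at least $1/2$. Also $\|Rx_j\|^2\le1/(n\lambda)$. It follows that $\max_{j\ge2}|(H_\lambda)_{1j}|\to0$ in probability.

The rows of $H_\lambda$ have norm at most one, so exchangeability gives $\mathbb E\|H_\lambda-c_\lambda\mathrm{Id}\|_4^4=o(n)$. Letting $\lambda\to0$ proves (4) in probability.

Every subsequence now has a further subsequence along which (4) holds almost surely. Theorem 3 holds conditionally on the designs, and hence unconditionally.

For Theorem 2, the functions chosen in Step 3 of Appendix B depend only on $F$, $\delta$ and the tolerances. The conditional law of $(\varepsilon_K,\zeta_K)$ converges to $\pi$, and (B.3) holds conditionally, with uniformly bounded conditional expectations. Both statements can therefore be integrated over the designs. Step 4 of Appendix B then applies without change. ∎
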